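\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\CN}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\OO}{\mathcal O}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title[The maximal number of regions of $D$-decomposition]{The maximal number of regions of $D$-decomposition: sharp asymptotics for a fixed number of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider polynomials of degree $t$ whose coefficients are polynomials of degree at most $d$ in $n$ real parameters. Put $q=2td$ for complex coefficients and $q=(t+1)d$ for real ones. For fixed $n$, the maximal number of regions of $D$-decomposition differs by $O(t^{n-2}d^n)$, uniformly in $t$ and $d$, from the number of regions cut out by $q$ hyperplanes in general position. In particular, it is asymptotic to $q^n/n!$ as $t\to\infty$, whereas the bound of Vasil'ev is $6(4td+4d)^n$. For two parameters and complex coefficients the maximum is exactly $2t^2d^2+td+1$.
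\end{abstract}
\maketitle

\section{Introduction}

The stability of a linear system with constant coefficients is decided by the roots of its characteristic polynomial. When the system contains uncertain quantities or controller gains $k\in\R^n$, this polynomial becomes a family
$$
P(s,k)=P_t(k)s^t+\dots+P_1(k)s+P_0(k),\qquad \deg P_i\le d .
$$
We work in continuous time, where stable roots are those in the open left half-plane. Discrete time is covered by the substitution $z=(s+1)/(s-1)$. The number of stable roots can change only on the \emph{border}
$$
\Sigma(P)=\{k\in\R^n:\ P_t(k)=0\ \text{ or }\ P(j\omega,k)=0\text{ for some }\omega\in\R\},
$$
where $j^2=-1$. The connected components of $\R^n\setminus\Sigma(P)$ are called \emph{regions of $D$-decomposition}, or root invariant regions. We ask how many there can be.

The method of $D$-decomposition was developed by Yu.I.~Neimark \cite{Nei}. E.N.~Gryazina and B.T.~Polyak \cite{Gry,GP} estimated the number of regions for one and two parameters; see \cite{GPT} for a survey and \cite{Vio} for the history. O.O.~Vasil'ev \cite{Vas} (see also \cite{Vas2}) treated arbitrary $n$ and $d$. Write
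$$
\Phi_n(q)=\sum_{i=0}^n\binom qi
$$
for the number of regions cut out of $\R^n$ by $q$ hyperplanes in general position. Assuming that $\Re P(j\omega,k)$ and $\Im P(j\omega,k)$ have no common factor involving $\omega$, he obtained the bound $6(4td+4d)^n$, and the bound $\Phi_2(2td+2d)$ for $n=2$. He encloses the border in the zero set of a resultant and, for general $n$, applies an inequality of H.E.~Warren \cite{War}.

More recent bounds for complements of hypersurfaces are due to P.~Breiding, B.~Sturmfels and K.~Wang \cite{BSW}, building on \cite{CHKS}, and to B.~Reinke and K.~Wang \cite{RW}. In terms of the degree $q$ they give $q^n(1+o(1))$, and the resultant has degree up to $2td$. The paper \cite{RW} also has a bound in terms of Milnor numbers, which have to be found for the hypersurface at hand. For $n\ge4$ the degree alone cannot give $q^n/n!$ (Example~\ref{ex:ovals}). A factor $1/n!$ does occur for arrangements of many hypersurfaces of small degree \cite{War,BPR}, but our resultant is in general irreducible.

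We show that the maximal number of regions is nevertheless
$$
\Phi_n(q)+O_n(t^{n-2}d^n),\qquad
q=\begin{cases}2td&\text{for complex coefficients,}\\ (t+1)d&\text{for real coefficients.}\end{cases}
$$
For every fixed $n$ and $d$ this determines the two leading terms as $t\to\infty$. For $n=2$ and complex coefficients the error term is zero. No coprimality assumption is needed.

The paper is arranged as follows. Section 2 contains the theorems and the upper estimates. As in \cite{BSW,RW}, we count critical points of a function with an extremum in every region. The gain comes from the classical global residue, which replaces the gradient of the resultant by equations whose degrees do not depend on $t$. We then average this count with an Euler characteristic, a standard device in the topology of real varieties that goes back to I.G.~Petrovsky \cite{Pet}. Section 3 constructs the matching families. It uses the generalized Chebyshev maps of \cite{HW}; related line arrangements appear in \cite{FP,BLS}.

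\section{Estimates for the maximal number of root invariant regions}

Let $t,d,n\ge1$ and let $\K$ be $\CN$ or $\R$. Denote by $N_\K(t,d,n)$ the maximal number of regions over all families with $P_0,\dots,P_t\in\K[k_1,\dots,k_n]$ of degree at most $d$. Throughout,
$$
m=2t\ \text{ if }\K=\CN,\qquad m=t+1\ \text{ if }\K=\R,\qquad q=md .
$$
Constants in $O(\cdot)$ depend only on $n$.

\begin{theorem}\label{th:1}
For all $t,d,n\ge1$ and both fields $\K$,
\begin{align}
N_\K(t,d,n)&\le d^n\binom{m+2n}{n},\label{eq:explicit}\\
N_\K(t,d,n)&=\Phi_n(md)+O(t^{n-2}d^n).\label{eq:sharp}
\end{align}
\end{theorem}

Since $\binom{2t+2n}{n}=\binom{2n}{n}\prod_{i=1}^n\frac{2t+n+i}{n+i}\le(4t+4)^n$, the bound \eqref{eq:explicit} is smaller than $6(4td+4d)^n$ for all $t,d,n$.

We use three standard facts.

\smallskip
\noindent\textbf{(F1)} If a finite-dimensional space of sections generates a vector bundle on a smooth complex variety, then its general member is transverse to the zero section. If the variety is projective and its dimension equals the rank, the number of zeros is the top Chern number \cite[Ch.~5]{EH}. Nondegenerate zeros survive perturbation, so this number bounds the number of nondegenerate zeros of every section.

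\smallskip
\noindent\textbf{(F2)} The Euler characteristic with compact supports $\chi_c$ is additive on semialgebraic sets. If all fibres of a semialgebraic map $X\to Y$ have $e$ points, then $\chi_c(X)=e\chi_c(Y)$ \cite[Ch.~4]{vdD}. For open subsets of $\R^n$, Poincar\'e duality gives $\chi=(-1)^n\chi_c$.

\smallskip
\noindent\textbf{(F3)} Let $X\subset\R^\nu$ be given by a Boolean combination of sign conditions on $l$ polynomials of degree at most $e$. Then the sum of the Betti numbers $b_i(X)$ is at most $C(\nu,l)e^\nu$ \cite{GV}. A bound of the same form follows for $|\chi_c(X)|$. Indeed, inclusion--exclusion reduces it to closed $X$, and then $\chi_c(X)=\chi(X\cap\mathbb B)-\chi(X\cap\partial\mathbb B)$ for a large closed ball $\mathbb B$.

\smallskip
Put $a=\lfloor m/2\rfloor$ and $b=\lceil m/2\rceil$. A \emph{pair} consists of $A,B\in\R[x,k]$ of degrees at most $a$ and $b$ in $x$ and at most $d$ in $k$. We regard $A_k=A(\cdot,k)$ and $B_k=B(\cdot,k)$ as binary forms of degrees $a$ and $b$, so that a drop of degree is a zero at $\infty$. Let $R(k)$ be the resultant of these forms, and let $U=\{k\in\R^n:R(k)\ne0\}$.

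Every family has a pair. For $\K=\CN$ it is defined by $P(jx,k)=A+jB$. Then $k\in\Sigma(P)$ exactly when $A_k,B_k$ have a common zero in $\RP^1$. For $\K=\R$ we write
\begin{equation}\label{eq:realpair}
P(s,k)=P^{\rm ev}(s^2,k)+sP^{\rm od}(s^2,k),\qquad A=P^{\rm ev}(x,k),\quad B=xP^{\rm od}(x,k).
\end{equation}
One of the two formal leading coefficients is zero and the other is $P_t$. Hence $k\in\Sigma(P)$ exactly when $A_k,B_k$ have a common zero in the closed arc $[-\infty,0]\subset\RP^1$. In both cases $\Sigma(P)$ is closed and disjoint from $U$.

\begin{lemma}\label{lem:red}
For every family there is a pair with $R\not\equiv0$ such that the number of regions is at most $b_0(U)$.
\end{lemma}

\begin{proof}
If the pair of $P$ has $R\not\equiv0$, then $U$ is dense and every region contains a component of $U$. We reduce to this case. We may assume $P_t\not\equiv0$.

Let $Q^*(s,k)=\overline Q(-s,k)$, where the bar conjugates coefficients. Let $Q$ be the square-free part of $P$ in $\K[s,k]$, and write $Q=FG$ with $F=\gcd(Q,Q^*)$. Then $G$ and $G^*$ are coprime. Also $F^*$ is proportional to $F$, so $F(jx,k)$ is a constant multiple of a real polynomial $f(x,k)$. For $\varepsilon,\rho>0$ put
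$$
\widetilde P=(F+\varepsilon\,\partial_sF)\,G\,(s+\rho)^{t-\deg_sQ}.
$$
This family satisfies the same degree bounds, and its leading coefficient has the same zeros as $P_t$. Its first factor vanishes at $s=j\omega$ exactly when $f=\partial_xf=0$ at $x=\omega$. Thus $\Sigma(\widetilde P)\subset\Sigma(P)$. The difference consists of those $k\notin\Sigma(\widetilde P)$ for which $f(\cdot,k)$ has a simple real root, so it is open. Therefore every region of $P$ is a region of $\widetilde P$.

Choose a real $k$ at which $Q$ has full degree and simple roots, and $G,G^*$ have no common root. Passing from $F$ to $F+\varepsilon\partial_sF$ moves each root by $-\varepsilon+o(\varepsilon)$. So for small $\varepsilon$ and large $\rho$, no roots $\sigma,\sigma'$ of $\widetilde P(\cdot,k)$, equal or not, satisfy $\sigma+\overline{\sigma'}=0$. A common complex zero of the pair of $\widetilde P$ would produce such roots. Hence its resultant is nonzero at $k$.
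\end{proof}

For polynomials $F,G$ in $x$ of degrees at most $a,b$, put $J(F,G)=aFG'-bF'G$. The terms of degree $m-1$ cancel, so $J(F,G)$ lies in the space $W$ of complex polynomials of degree at most $m-2$. For a pair define
$$
J_0=\frac{J(A,B)}{ab},\qquad J_i=\frac{J(\partial_{k_i}A,B)}{a}+\frac{J(A,\partial_{k_i}B)}{b}\quad(1\le i\le n).
$$
Their degrees in $k$ are at most $2d$ and $2d-1$ respectively.

\begin{lemma}\label{lem:res}
Let $k\in\CN^n$ be such that $A_k,B_k$ are coprime of degrees exactly $a,b$. Then the $m-2$ linear equations
\begin{equation}\label{eq:lambda}
\lambda(x^iA_k)=0\quad(0\le i\le b-2),\qquad \lambda(x^iB_k)=0\quad(0\le i\le a-2)
\end{equation}
for $\lambda\in W^*$ are independent. They have a solution with $\lambda(J_0)=1$ and $\lambda(J_i)=\partial_{k_i}R/R$ for $1\le i\le n$.
\end{lemma}

\begin{proof}
We omit the index $k$. A relation $FA+GB=0$ with $\deg F\le b-2$ forces $B\mid F$, so $F=G=0$. This proves independence. For $F\in W$ put
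$$
\lambda(F)=\sum_{B(\beta)=0}\res_\beta\frac{F}{AB}=-\sum_{A(\alpha)=0}\res_\alpha\frac F{AB}.
$$
The two expressions agree because there is no residue at infinity, and they show that $\lambda$ satisfies \eqref{eq:lambda}. Let $\dot A,\dot B$ have degrees at most $a,b$. The first and second expressions give, respectively,
$$
\lambda(J(\dot A,B))=a\sum_\beta\frac{\dot A(\beta)}{A(\beta)},\qquad
\lambda(J(A,\dot B))=b\sum_\alpha\frac{\dot B(\alpha)}{B(\alpha)},
$$
where roots are now repeated according to multiplicity. Taking $\dot A=A$ gives $\lambda(J_0)=1$. With $\operatorname{lc}$ denoting the leading coefficient,
$$
R=\pm\operatorname{lc}(B)^a\prod_\beta A(\beta)=\operatorname{lc}(A)^b\prod_\alpha B(\alpha).
$$
So the two sums are the logarithmic derivatives of $R$ in the directions $(\dot A,0)$ and $(0,\dot B)$.
\end{proof}

Write $[u^n]$ for the coefficient of $u^n$. Define $\gamma_i$, $\Gamma$ and $T$ by
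$$
\sum_{i}\gamma_iu^i=(1+2u)(1+u)^n,\qquad
\Gamma(u)=\sum_{i=0}^n\gamma_iu^i\bigl(1+(2d-2)u\bigr)^{n-i},
$$
$$
T=[u^n]\,(1+du)^{m-2}\,\Gamma(u).
$$
A \emph{general} pair is one outside a suitable proper algebraic subset of the space of pairs.

\begin{lemma}\label{lem:crit}
For a general pair and almost every $c\in\R^n$, the function
$$
\psi(k)=\tfrac12|k-c|^2-\log|R(k)|
$$
has at most $T$ critical points in $U$, all of them nondegenerate.
\end{lemma}

\begin{proof}
The critical points are the preimages of $c$ under $k\mapsto k-\nabla R/R$. Choose a regular value $c$ outside the image of the proper algebraic subset where $\deg A_k<a$ or $\deg B_k<b$. Then every critical point is nondegenerate, and Lemma~\ref{lem:res} applies in a complex neighbourhood of it.

On $\CP^n$, with coordinates $(k_0:\dots:k_n)$, the section
$$
(k_0^2,\ k_1-c_1k_0,\ \dots,\ k_n-c_nk_0)
$$
of $\OO(2)\oplus\OO(1)^{n}$ vanishes nowhere. The quotient by it is a bundle $\mathcal Q$ of rank $n$ with Chern classes $\gamma_iu^i$, where $u$ is the hyperplane class. On $\CP^n\times\mathbb P(W^*)=\CP^n\times\CP^{m-2}$ consider
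$$
\mathcal E=\OO(d,1)^{m-2}\oplus\bigl(\mathcal Q\otimes\OO(2d-2,1)\bigr).
$$
The second summand is a quotient of $\OO(2d,1)\oplus\OO(2d-1,1)^n$, so $\mathcal E$ is globally generated. Let $v$ be the hyperplane class of $\CP^{m-2}$. The top Chern number of $\mathcal E$ is
$$
[u^nv^{m-2}]\ (du+v)^{m-2}\sum_{i=0}^n\gamma_iu^i\bigl((2d-2)u+v\bigr)^{n-i}=T .
$$

After homogenization in $k$, the left sides of \eqref{eq:lambda} and the class of the vector $(\lambda(J_0),\dots,\lambda(J_n))$ form a section of $\mathcal E$. Near a critical point, its first $m-2$ components cut out transversally the graph of a holomorphic map $k\mapsto[\lambda]$, by Lemma~\ref{lem:res}. In the chart $k_0=1$, trivialize $\mathcal Q$ by $(y_0,y)\mapsto y_0(k-c)-y$, and normalize $\lambda(J_0)=1$. On the graph the remaining components become $k-c-\nabla R/R=\nabla\psi$. Thus every critical point gives a nondegenerate zero of the section, and (F1) applies.
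\end{proof}

Put $z_r=d^r\binom{m-r+1}{r}$.

\begin{lemma}\label{lem:euler}
If $n\le a+1$, then a general pair satisfies $\chi(U)\le z_n+z_{n-1}+\epsilon_n$, where $\epsilon_1=0$, $\epsilon_2=1$, and $\epsilon_n=O(m^{n-2}d^n)$ for $n\ge3$.
\end{lemma}

\begin{proof}
For two forms of degrees $a,b$, divisibility by a common form of degree $n+1$ is a condition of codimension greater than $n$. For $n<a$ this is a dimension count; for $n=a$ the first form must vanish; for $n=a+1$ both must vanish. So for a general pair, $\gcd(A_k,B_k)$ is a nonzero form of degree at most $n$ for every $k$.

Identify nonzero real forms $D$ of degree $r$, up to a scalar, with points of $\RP^r$. Put $\mu(D)=(-1)^r\sign\disc D$, where $\disc D=1$ for $r\le1$. This is the M\"obius function: it vanishes if $D$ has a repeated factor, and otherwise equals $-1$ to the number of real irreducible factors. Hence the sum of $\mu(D)$ over the common real divisors of $A_k,B_k$ is $1$ for $k\in U$ and $0$ otherwise. Let
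$$
Z_r=\{(k,D)\in\R^n\times\RP^r:\ D\mid A_k,\ D\mid B_k\},
$$
and let $Z_r^\pm$ be its parts where $\mu=\pm1$. By (F2),
\begin{equation}\label{eq:sieve}
(-1)^n\chi(U)=\sum_{r=0}^n\chi_r,\qquad \chi_r=\chi_c(Z_r^+)-\chi_c(Z_r^-).
\end{equation}

Let $\mathcal F_a$ be the bundle on $\CP^r$ whose fibre at $D$ consists of forms of degree $a$ modulo multiples of $D$. Since $r\le a+1$, it is the quotient of a trivial bundle by $\OO(-1)^{a-r+1}$ and has rank $r$. Define $\mathcal F_b$ likewise. A pair gives a section of $\OO(d)\otimes(\mathcal F_a\oplus\mathcal F_b)$ on $\CP^n\times\CP^r$, and such sections generate the bundle. Let $Y_r$ be the zero set. Its real points with $k_0\ne0$ form $Z_r$.

Apply (F1) to the whole space, to $\{k_0=0\}$, and to the smooth strata of $\{\disc D=0\}$. Real pairs are Zariski dense among complex ones. So for a general pair, $Y_r$ is smooth of dimension $n-r$ or empty, and is transverse to these subvarieties. With $v$ the hyperplane class of $\CP^r$, the intersection number of $Y_r$ with $u^{n-r}$ is
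$$
d^r\,[v^r]\,(1-v)^{-(m-2r+2)}=z_r .
$$
In particular, $|\chi_n|\le\#Y_n=z_n$.

The real part of $Y_{n-1}$ is a disjoint union of circles, with at most $z_{n-1}$ points on $k_0=0$. So $Z_{n-1}$ consists of circles and at most $z_{n-1}$ open arcs. By transversality, the zeros of $\disc D$ cut them into intervals on which $\mu$ alternates. An open interval has $\chi_c=-1$ and a circle has $\chi_c=0$. Hence each circle contributes $0$ to $\chi_{n-1}$ and each arc contributes $0$ or $\pm1$. Thus $|\chi_{n-1}|\le z_{n-1}$. As $|\chi_0|=1$, the cases $n\le2$ are proved.

It remains to show $\chi_r=O(m^rd^n)$ for $r\le n-2$. This is a multi-degree estimate of the kind studied in \cite{BR}; we deduce it from (F3). Split $\RP^r$ into cells $\R^l$, $l\le r$, on which $D$ is a monic polynomial of degree $l$ with $r-l$ further zeros at $\infty$. On such a cell, divisibility means that $r-l$ leading coefficients and a remainder vanish. So the part $X$ of $Z_r^\pm$ over the cell is described by $O(1)$ polynomials of degree at most $d$ in $k$ and $O(m)$ in the coefficients $y_1,\dots,y_l$ of $D$.

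The function $\phi_e(\xi)=\xi-\sum_{i=1}^{e-1}(\xi-i)^{-1}$ has degree $e$ and maps each of the $e$ intervals of its domain bijectively onto $\R$. Substitute $k_i=\phi_m(k_i')$ and $y_i=\phi_d(y_i')$. The preimage of $X$ has $\chi_c$ equal to $m^nd^l\chi_c(X)$. After clearing denominators, it is described by $O(1)$ polynomials of degree $O(md)$. By (F3), $m^nd^l|\chi_c(X)|=O((md)^{n+l})$, that is, $\chi_c(X)=O(m^ld^n)$. Now \eqref{eq:sieve} gives the lemma.
\end{proof}

The lower estimates come from the next lemma, which is proved in Section 3.

\begin{lemma}\label{lem:low}
For all $t,d\ge1$ we have $N_\K(t,d,1)\ge q+1$ and $N_\CN(t,d,2)\ge\Phi_2(2td)$. If $n\ge2$ and $M=m-n+1>n+1$, then
$$
N_\K(t,d,n)\ge\binom{Md}{n}+\bigl((n-1)d+1\bigr)d^{n-1}\binom M{n-1}-O(m^{n-2}d^n).
$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:1}]
Take the pair given by Lemma~\ref{lem:red} for an extremal family, and let $U_i$ be the components of $U$. The function $\Psi=e^{-\psi}=|R|e^{-|k-c|^2/2}$ is continuous on $\R^n$ and tends to $0$ at infinity. For small $\varepsilon>0$, the sets $K_i=\{k\in U_i:\Psi\ge\varepsilon\}$ are compact and disjoint, and $\max_{K_i}\Psi>\varepsilon=\max_{\partial K_i}\Psi$.

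Keep the $K_i$ fixed and perturb $(A,B,c)$ slightly, so that the pair is general and Lemma~\ref{lem:crit} applies. The inequalities $\max_{K_i}\Psi>\max_{\partial K_i}\Psi$ persist, so the new $\psi$ has a local minimum inside every $K_i$. From now on $U$ and $\psi$ refer to the perturbed data. Let $\nu_i$ be the number of critical points of index $i$. Then $N_\K\le\nu_0$ and $\sum\nu_i\le T$. Since $\psi$ is proper and bounded below on $U$, Morse theory gives $\sum(-1)^i\nu_i=\chi(U)$. Therefore $N_\K\le T$, and by Lemma~\ref{lem:euler},
\begin{equation}\label{eq:average}
N_\K(t,d,n)\le\tfrac12\,(T+z_n+z_{n-1}+\epsilon_n)\qquad\text{if } n\le a+1 .
\end{equation}

Coefficient by coefficient,
$$
\Gamma(u)\le\sum_{i=0}^{n+1}\gamma_iu^i\bigl(1+(2d-2)u\bigr)^{n+1-i}=(1+2du)\bigl(1+(2d-1)u\bigr)^n\le(1+du)^{2n+2}.
$$
Hence $T\le d^n\binom{m+2n}{n}$, which proves \eqref{eq:explicit}.

We turn to \eqref{eq:sharp}. For $n=1$ we have $T=q+1$, which matches Lemma~\ref{lem:low}. Let $n\ge2$. If $m\le2n$, then both $N_\K$ and $\Phi_n(q)$ are $O(d^n)$, so assume $m>2n$. Write $\equiv$ for equality up to $O(m^{n-2}d^n)$, and put
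$$
E(\kappa)=\frac{q^n}{n!}+\kappa\,\frac{q^{n-1}}{(n-1)!}.
$$
For $0\le i\le n$, expanding the products gives
$$
d^n\binom{m-i}{n}\equiv E\Bigl(-id-\frac{n-1}2d\Bigr),\qquad
\binom{q-id}{n}\equiv E\Bigl(-id-\frac{n-1}2\Bigr),
$$
and $d^{n-1}\binom{m-i}{n-1}=\frac{q^{n-1}}{(n-1)!}+O(m^{n-2}d^{n-1})$. In particular, $\Phi_n(q)\equiv E(\frac{3-n}2)$.

We have $\Gamma(u)=1+(2nd-n+2)u+\dots$, and the coefficient of $u^i$ is $O(d^i)$. Hence
$$
T\equiv E\bigl(\tfrac32(n-1)d-n+2\bigr),\qquad z_n+z_{n-1}\equiv E\bigl(-\tfrac32(n-1)d+1\bigr).
$$
So the right side of \eqref{eq:average} is $\equiv E(\frac{3-n}2)$. The lower bound of Lemma~\ref{lem:low} is
$$
\equiv E\Bigl(-(n-1)d-\frac{n-1}2+(n-1)d+1\Bigr)=E\Bigl(\frac{3-n}2\Bigr).
$$
This proves \eqref{eq:sharp}.
\end{proof}

For one and two parameters the same estimates give more.

\begin{theorem}\label{th:2}
For all $t,d\ge1$ we have $N_\K(t,d,1)=md+1$ and
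$$
N_\CN(t,d,2)=2t^2d^2+td+1,\qquad N_\R(t,d,2)\le\Phi_2\bigl((t+1)d\bigr).
$$
\end{theorem}

\begin{proof}
The case $n=1$ was settled above. For $n=2$ we have $\Gamma=1+4du+(4d^2+1)u^2$, so
$$
T=d^2\binom{m-2}2+4d^2(m-1)+1=q^2+1-z_2 .
$$
Since $z_1=q$ and $\epsilon_2=1$, inequality \eqref{eq:average} reads $N_\K\le(q^2+q+2)/2=\Phi_2(q)$. Lemma~\ref{lem:low} gives equality for $\K=\CN$.
\end{proof}

The planar upper bounds also follow from Lemma~\ref{lem:red} and the bound for plane curves in \cite[Lemma 1]{Vas}. The main point of Theorem~\ref{th:2} is that the complex bound is attained for every $t$ and $d$.

We finish with matrix families.

\begin{corollary}\label{cor:1}
Suppose that the entries of a $t\times t$ matrix are polynomials over $\K$ of degree at most $d$ in $n$ real parameters. Then, in continuous and in discrete time, its $D$-decomposition has at most $(td)^n\binom{m+2n}{n}$ regions.
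\end{corollary}

\begin{proof}
The characteristic polynomial has degree at most $td$ in $k$, and the substitution $z=(s+1)/(s-1)$ preserves this bound. Apply \eqref{eq:explicit}.
\end{proof}

\section{$D$-decompositions with many regions: construction and examples}

For $|\tau|=1$, let $\mathcal S_\nu(\tau)$ be the set of monic complex polynomials of degree $\nu$ whose roots have product $\tau$ and are invariant, with multiplicities, under $\zeta\mapsto1/\overline\zeta$. In terms of the elementary symmetric functions of the roots, the condition is $\sigma_{\nu-i}=\tau\overline{\sigma_i}$ for $0\le i\le\nu$, with $\sigma_0=1$. So $\mathcal S_\nu(\tau)$ is a real affine space of dimension $\nu-1$.

Let $M=m-n+1\ge1$. Assume that $m$ is even or $M>n+1$, and that $M\ge2$ if $\K=\R$. All cases of Lemma~\ref{lem:low} satisfy these assumptions. The families are built by the following scheme.

\begin{enumerate}
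\item Choose $0<\theta_1<\dots<\theta_M<\pi/2$ such that $\theta_1,\dots,\theta_M,\pi$ are linearly independent over $\mathbb Q$. Put
$$
x_i=\cos\theta_i,\qquad w_i=e^{j\theta_i},\qquad w_0=(-1)^{m+1}w_1\cdots w_M .
$$
Our assumptions give the following property.

\smallskip
\noindent\textbf{(G)} We have $w_iw_l\ne1$ for $0\le i,l\le M$, and $w_0$ is not a product of integer powers of $n+1$ or fewer of the numbers $w_1,\dots,w_M$.
\smallskip

\item Fix $\tau$ with $\tau^d=w_0$ and an affine isomorphism $k\mapsto f_k$ from $\R^n$ onto $\mathcal S_{n+1}(\tau)$. Let $p_k\in\mathcal S_{n+1}(w_0)$ have as its roots the $d$-th powers of the roots of $f_k$. Since $p_k(z^d)=\pm\prod_{\xi^d=1}f_k(\xi z)$, the coefficients of $p_k$ have degree at most $d$ in $k$.

\item Put $h_k(z)=p_k(z)\prod_{i=1}^M(z-\overline{w_i})$. Then $h_k\in\mathcal S_{m+2}((-1)^{m+1})$, so $z^{m+2}\overline{h_k}(1/z)=-h_k(z)$. Hence the function
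$$
g_k(\theta)=\tfrac1{2j}\,e^{-j(m+2)\theta/2}\,h_k(e^{j\theta})
$$
equals $\sin\frac{(m+2)\theta}2$ plus a real combination of sines and cosines with frequencies $\frac m2,\frac m2-1,\dots$

\item Split $g_k$ into its even and odd parts:
$$
g_k(\theta)=\begin{cases}
A_k(\cos\theta)+\sin\theta\;B_k(\cos\theta),&m\text{ even},\\
\cos\frac\theta2\;A_k(\cos\theta)+\sin\frac\theta2\;B_k(\cos\theta),&m\text{ odd}.
\end{cases}
$$
The top frequency occurs only in the sine, so $\deg A_k\le a$ and $\deg B_k=b$ for every $k$. Thus $(A,B)$ is a pair, and $\infty$ is never a common zero.

\item If $\K=\CN$, define $P$ by $P(jx,k)=A+jB$, and put $I=\R$.

\item If $\K=\R$, put $I=[x_M,x_1]$. Since $g_k(-\theta_i)=0$, we have $B_k(x_i)=\kappa_iA_k(x_i)$ for all $k$, where $\kappa_i=1/\sin\theta_i$ for even $m$ and $\kappa_i=\cot(\theta_i/2)$ for odd $m$. Let $\ell(x)$ be the affine function with $\ell(x_1)=\kappa_1$ and $\ell(x_M)=\kappa_M$. Form the pair
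$$
(B-\kappa_MA,\ B-\kappa_1A)\ \text{ for even }m,\qquad (A,\ B-\ell A)\ \text{ for odd }m .
$$
As $\kappa_1\ne\kappa_M$, it has the same common zeros as $(A,B)$. Pass to the projective coordinate $(x-x_1)/(x-x_M)$, in which $I$ becomes $[-\infty,0]$. The second form now vanishes at $0$. The first form (for even $m$) or the second (for odd $m$) vanishes at $\infty$. So this pair comes by \eqref{eq:realpair} from a real family $P$ of degree $t=m-1$.
\end{enumerate}

In both cases, $\Sigma(P)$ is the set of $k$ for which the polynomials $A_k,B_k$ of step (4) have a common zero in $I$.

\begin{proof}[Proof of Lemma \ref{lem:low}]
\emph{The border.} With $x=(z+z^{-1})/2$, step (4) says that
$$
h_k(z)=z^b\bigl(e_1A_k(x)+e_2B_k(x)\bigr),
$$
where $(e_1,e_2)=(2jz,\,z^2-1)$ for even $m$ and $(e_1,e_2)=(j(z+1),\,z-1)$ for odd $m$. In each case $e_1,e_2$ is a basis of $\CN[z,z^{-1}]$ over $\CN[x]$. Hence $\xi$ is a common zero of $A_k,B_k$ exactly when $z^2-2\xi z+1$ divides $h_k$.

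The two roots of this quadratic have product $1$. By (G), they cannot both come from $\prod(z-\overline{w_i})$. So divisibility means that either $\xi=x_i$ and $p_k(w_i)=0$ for some $i\ge1$, or the quadratic divides $p_k$. Therefore
\begin{equation}\label{eq:border}
\Sigma(P)=S\cup\bigcup_{\eta^d\in\{w_1,\dots,w_M\}}H_\eta ,
\end{equation}
where
$$
H_\eta=\{k:f_k(\eta)=0\},\qquad S=\{k:\ z^2-2\xi z+1\text{ divides }p_k\text{ for some }\xi\in I\}.
$$
The set $S$ is closed, because the roots of $p_k$ depend continuously on $k$.

Let $\eta_1,\dots,\eta_r$ be distinct points of the unit circle, with $r\le n$. Division by $\prod(z-\eta_l)$ identifies $\bigcap H_{\eta_l}$ with $\mathcal S_{n+1-r}(\tau/\prod\eta_l)$, which has dimension $n-r$. For $r=n+1$, a common point would give $\prod\eta_l^d=w_0$. By (G), the sets $H_\eta$ in \eqref{eq:border} are therefore $Md$ hyperplanes in general position.

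\smallskip
\emph{One and two parameters.} For $n=1$ the set $S$ is empty, since $w_0\ne1$. The border consists of $md$ points, and there are $q+1$ regions.

Let $n=2$ and $\K=\CN$. If $k\in S$, the third root of $p_k$ is $w_0$. Conversely, if $p_k(w_0)=0$, then $p_k/(z-w_0)\in\mathcal S_2(1)$ has the form $z^2-2\xi z+1$ with real $\xi$. So $S$ is the union of the $d$ lines $H_\eta$ with $\eta^d=w_0$. The border consists of $(M+1)d=2td$ distinct lines, any two of which meet. Three concurrent lines would give $w_iw_lw_r=w_0$. If all three indices are positive, this contradicts the second part of (G); otherwise it contradicts the first. Hence there are exactly $\Phi_2(2td)$ regions.

\smallskip
\emph{The general case.} We use a version of deletion and restriction \cite{Zas}. For an open semialgebraic subset $V$ of an affine space, put $\delta(V)=b_0(V)-b_1(V)$. A hyperplane $H$ gives an exact sequence in homology,
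$$
\mathrm H_1(V\cap H)\to\mathrm H_1(V\setminus H)\to\mathrm H_1(V)\to\mathrm H_0(V\cap H)\to\mathrm H_0(V\setminus H)\to\mathrm H_0(V)\to0 .
$$
Thus $\delta(V\setminus H)\ge\delta(V)+\delta(V\cap H)$. Take $V=\R^n\setminus S$. Induction on the number of hyperplanes gives
\begin{equation}\label{eq:flats}
b_0\bigl(\R^n\setminus\Sigma(P)\bigr)\ge\delta\Bigl(V\setminus\bigcup H_\eta\Bigr)\ge\sum_L\delta(L\setminus S),
\end{equation}
where $L$ runs over the intersections of $r$ of the hyperplanes, $0\le r\le n$. Write $L=H_{\eta_1}\cap\dots\cap H_{\eta_r}$, with $\eta_l^d=w_{i_l}$.

If $r=n$, then $L$ is a point at which $p_k$ has the roots $w_{i_1},\dots,w_{i_n}$ and $w_0/\prod w_{i_l}$. By (G), no two of them have product $1$, so the point is not in $S$. These terms contribute $\binom{Md}{n}$.

If $r=n-1$, then $L$ is a line and $\delta(L\setminus S)\ge0$. Consider the $d^{n-1}\binom{M}{n-1}$ lines for which the indices $i_l$ are distinct. A point of such a line is determined by the two remaining roots $\zeta,\zeta'$ of $f_k$. They satisfy $\zeta\zeta'=\tau/\prod\eta_l$, and every $\zeta$ on the unit circle occurs. By (G), the point lies in $S$ exactly when $\zeta^d$ or $\zeta'^d$ is one of the numbers $\overline{w_{i_l}}$; here we use $x_{i_l}\in I$. Again by (G), this cannot hold for both $\zeta$ and $\zeta'$. So $L\cap S$ has exactly $(n-1)d$ points, and $\delta(L\setminus S)=(n-1)d+1$.

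Finally, let $r\le n-2$. By the Tarski--Seidenberg theorem, the condition defining $S$ is equivalent to a quantifier-free formula in the real and imaginary parts of the coefficients of $p_k$ and the endpoints of $I$. This formula depends only on $n$ and $\K$. Hence $L\setminus S$ is described by $O(1)$ polynomials of degree $O(d)$, and (F3) gives $|\delta(L\setminus S)|=O(d^{n-r})$. There are at most $(md)^r$ such $L$ for each $r$, so together they contribute $O(m^{n-2}d^n)$. Substituting into \eqref{eq:flats} proves the lemma.
\end{proof}

\begin{example}
For $t=2$, $d=1$, $n=2$, Theorem~\ref{th:2} gives the maximum $11$. A family with small coefficients that attains it is
$$
P=(s+1)\bigl(k_1+k_2-j(k_1-k_2)s\bigr)-j(k_1+2k_2+1)(s^2+1).
$$
Here $A=k_1+k_2+(k_1-k_2)x$ and $B=xA+(x^2-1)(k_1+2k_2+1)$. The border consists of the four lines
$$
k_1=0,\qquad k_2=0,\qquad k_1+2k_2+1=0,\qquad 2k_1+k_2+1=0 .
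$$
Eleven regions are obtained in \cite[Example 5]{Vas} with $t=d=2$. For those degrees the maximum is $37$, while the planar bound of \cite{Vas} is $79$.
\end{example}

\begin{example}
For $t=10$, $d=1$, $n=3$, the bound $6(4td+4d)^n$ equals $511104$. Inequality \eqref{eq:explicit} gives $2600$ for complex coefficients and $680$ for real ones.
\end{example}

\begin{example}\label{ex:ovals}
Let $d$ be even, and let $\varphi$ be a real polynomial of degree $d/2$ with $d/2$ distinct real roots. For small $\varepsilon>0$, the family
$$
P=s+\varphi(k_1)^2+\dots+\varphi(k_n)^2-\varepsilon
$$
has at least $(d/2)^n$ regions, and its border has degree $d$. For $n\ge4$ we have $2^{-n}>1/n!$, so the constant $1/n!$ cannot follow from the degree of the border alone. For $n\ge9$ we have $2^{-n}>2^n/n!$, so for large $d$ the number of regions exceeds $\Phi_n(2d)$ by an amount of order $d^n$. Thus the error term in \eqref{eq:sharp} cannot be omitted in general.
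\end{example}

\section{Conclusions}

For a fixed number of parameters, the maximal number of root invariant regions agrees, up to a relative error $O(t^{-2})$, with the number of regions of a generic arrangement of $2td$ hyperplanes in the complex case and $(t+1)d$ hyperplanes in the real case. The agreement is exact for one parameter, and for two parameters with complex coefficients.

We have not determined the exact maximum for $n\ge3$. For real coefficients and $n=2$ we have determined it only up to $O(d^2)$. The matrix bound of Corollary~\ref{cor:1} is not claimed to be sharp.

\end{document}
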